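# Post-contingency Optimal Power Flow to Global Optimality from a Regular Base Case, without Assumptions on the Homotopy Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a line or generator outage, the operator of a power network seeks the operating point that violates the nodal balance equations least. This post-contingency optimal power flow (OPF) problem is nonconvex. Park, Glista, Lavaei and Sojoudi showed that a homotopy from the base case reaches a global solution with $O(\log(1/\epsilon))$ quadratic programs, provided that the global minimizer moves continuously and stays nondegenerate along the whole path. We remove the assumptions on the path. For quadratic violation costs, we require only that the base case have a unique, nondegenerate point of zero violation, and that a constant $s$ quantifying this be known. Let $h\ge1$ be the curvature of the power flow equations times the size of the outage, divided by $s^2$, and let $\ell$ be the number of lines lost. A branching method approximates every global minimizer to relative accuracy $\epsilon$ with $(p/\epsilon)^{O(p)}$ convex quadratic programs, where $p=O(h^2+\ell)$. The size and topology of the network enter this count only through $h$. If the post-contingency cost grows quadratically away from its minimizer, the dependence on $\epsilon$ drops to $\log(1/\epsilon)$, and to $\log\log(1/\epsilon)$ with an instance-dependent constant. Under the Exponential Time Hypothesis, the exponent $h^2$ is necessary.

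**Key words:** Power systems, optimal power flow, contingency analysis, global optimization, parameterized complexity

## 1. Introduction

Optimal power flow selects an operating point of a power network subject to the AC power flow equations and to engineering limits. Even its feasibility problem is NP-hard [2, 3]. A security study adds one such problem for every outage under consideration. These *contingency-OPF* problems have an advantage over a general instance: each is a modification of a base case whose solution is known. It is natural to ask how much this knowledge is worth.

Park, Glista, Lavaei and Sojoudi [1] deform the base case gradually into the contingency and follow the solution by local search. Their main theorem states that $O(\log(1/\epsilon))$ quadratic programs (QPs) give an $\epsilon$-accurate global solution. It assumes that a continuous curve of nondegenerate global minimizers joins the two problems. This assumption concerns the unknown solutions of all the intermediate problems, and it can fail on two buses. Moreover, the constant in the bound comes from a compactness argument, so its growth with the network is not controlled.

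In this paper, we keep only a weakened form of what [1] assumes about the base case, and we prove the following.

1. Given a constant $s$ that quantifies the uniqueness and nondegeneracy of the base case, all global minimizers of the contingency-OPF can be approximated with an explicit number of convex QPs (Theorem 1). Minimizers may jump, tie or degenerate along the homotopy path and at its end. The count depends only on the accuracy, the number of lines lost and one dimensionless number $h$.
2. The count is logarithmic in $1/\epsilon$ under quadratic growth of the final problem. Under the assumptions of [1], a Newton phase lowers it to $O(\log\log(1/\epsilon))$, with an instance-dependent constant (Corollary 1).
3. For $\epsilon$ of order $1/h$ and generator outages, the count is $2^{O(h^2\log h)}$. Under the Exponential Time Hypothesis (ETH), no algorithm reaches this accuracy in time $2^{o(h^2)}$ times a polynomial in the network size (Theorem 2).

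These are complexity results. The numerical constants are large, and we report no simulations. The constant $s$ can also decrease as a network grows, in which case $h$ increases. Corollary 2 gives a class of meshed networks on which this does not happen.

Section 2 reviews related methods. Section 3 formulates the problem and the assumptions, and Section 4 describes the algorithm. Section 5 contains the results and a two-bus example, and Section 6 concludes. The proofs are collected in the Appendix.

### 1.1. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For a vector, $|x|$ is the entrywise absolute value and $x_K$ is the restriction to an index set $K$. For a set, $|K|$ is its cardinality. Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the vector of ones, and $F'$ is the Jacobian of $F$. The network is a connected graph $(\mathcal V,\mathcal E)$. Bus $i$ has voltage $|v_i|e^{\mathbf j\theta_i}$, one reference angle is fixed, and $\theta_{ij}=\theta_i-\theta_j$. Line $(i,j)$ has series admittance $y_{ij}$ and shunt admittance $y^{\rm sh}_{ij}$.

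## 2. Homotopy and Global Optimization

Let $H_t$, $t\in[0,1]$, be the family of problems leading from the base case to the contingency. Theorem 2 of [1], which builds on [4], makes three assumptions:

- **(A1)** There is a continuous curve $x^*(t)$ of global minimizers, and $x^*(0)$ is unique and known.
- **(A2)** The data are twice continuously differentiable near this curve.
- **(A3)** The linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition hold at every $x^*(t)$.

Other path-following methods relax (A3). Strong regularity suffices in [5], and multipliers may be nonunique in [6]. These methods still follow a continuous branch of local solutions. The works [7, 8] give conditions on a time-varying landscape under which local dynamics leave a spurious branch. The authors of [1] show that ties between global minimizers are confined to a null set of parameters, but a null set can separate the base case from the contingency.

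Two further lines of work are close to ours. The first is local. The Newton–Kantorovich theorem [9] solves a perturbed system of equations in any dimension when a number analogous to our $h$ is at most $1/2$. Shin, Anitescu and Zavala [10] prove that small perturbations of a regular local solution of a graph-structured program decay exponentially with graph distance. Our results concern global solutions and arbitrarily large $h$.

The second is global but needs special structure, such as few negative eigenvalues in a QP [11] or bounded treewidth [12]. We place no restriction on the graph, and the coordinates in which nonconvexity matters are not known in advance. We are not aware of an earlier global guarantee in this setting whose number of convex subproblems depends on the network size only through a condition number.

Several ingredients are borrowed. Offsetting negative curvature by a diagonal quadratic term is the idea of $\alpha$BB [13]. The contraction argument follows the analysis of gradient methods under quasi-strong convexity [14]. The enumeration is a bounded search tree [15], and the effect of quadratic growth resembles that in the cluster problem of branch-and-bound [16]. The new step is Lemma 3, which shows that a convex iteration either approaches a global minimizer or exposes one of the few coordinates on which branching is needed.

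## 3. Formulation of Post-contingency Optimal Power Flow

### 3.1. The Contingency-OPF

We use the model of [1]. Real generation $P^g$ is fixed at its post-contingency setpoint. The violations at bus $i$ are

$$\sigma_i^p+\mathbf j\sigma_i^q=P_i^g-P_i^d+\mathbf j(q_i^g-Q_i^d)-\sum_{j:(i,j)\in\mathcal E}\Big(\overline{(y_{ij}+\tfrac12y_{ij}^{\rm sh})}\,|v_i|^2-\overline{y_{ij}}\,|v_i||v_j|e^{\mathbf j\theta_{ij}}\Big).\tag{1}$$

The cost is $\sum_i c_i^p(\sigma_i^p)^2+c_i^q(\sigma_i^q)^2$ with nonnegative weights. Each of $q_i^g$, $|v_i|$ and $\theta_{ij}$ is confined to a compact interval. A voltage magnitude or reactive generation whose interval is a single point is treated as a constant. A line outage sets some admittances to zero, and a generator outage changes $P^g$. The intermediate problems of [1] apply a fraction in $[0,1]$ of each change. The intervals are the same in all these problems, and the base case has zero violation.

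Let $z\in\mathbb R^n$ list the deviations of the $\theta_{ij}$, $|v_i|$ and $q_i^g$ from their base-case values. Angle differences sum to zero around cycles, so $z$ lies in a linear subspace $Z$. With bounds $z^{\min}\le0\le z^{\max}$, define

$$X_\rho=\{z\in Z:\ z^{\min}-\rho\mathbf 1\le z\le z^{\max}+\rho\mathbf 1\},\qquad X=X_0 .$$

Let $F(z)$ collect the numbers $\sqrt{c_i^p}\,\sigma_i^p$ and $\sqrt{c_i^q}\,\sigma_i^q$ after the outage, and let $F_0(z)$ collect them before it. Then $F_0(0)=0$, and the problem is

$$[\text{ contingency-OPF }]\qquad \phi^*=\min_{z\in X}\ \phi(z),\qquad \phi(z)=\|F(z)\|^2.\tag{2}$$

### 3.2. The Base Case and the Size of an Outage

Our hypothesis on the network is the following.

**(A0)** The point $0$ is the only zero of $F_0$ in $X$, and $F_0'(0)$ is injective on $Z$.

The analysis applies to any smooth maps $F_0,F$ with $F_0(0)=0$ for which there are positive numbers $s,M,R$ and an index set $K$ with the following properties.

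**(B1)** $\|F_0(z)\|\ge s\|z\|$ on $X_{s/M}$.

**(B2)** There are numbers $T_{ijk}=T_{ikj}$ with $|\partial_j\partial_kF_i|\le T_{ijk}$ on $X_{s/M}$, such that $\sum_{j,k}T_{ijk}\le M$ for every $i$ and $\sum_{i,k}T_{ijk}\le M$ for every $j$.

**(B3)** The change $E=F-F_0$ satisfies $\|E(z)\|\le R$ on $X$ and $\|E(z)-E(0)\|\le(MR/s)\|z_K\|$ on $X_{s/M}$. Also, $R\ge s^2/M$.

We define the *Kantorovich number* $h$ of the contingency and the search depth $p$ by

$$h=\frac{MR}{s^2}\ge1,\qquad p=|K|+\lceil 9\cdot10^4h^2\rceil .\tag{3}$$

For power networks, (B2) and (B3) are automatic, and (B1) is a quantitative form of (A0).

**LEMMA 1.** *Assumptions (A1) and (A3) at $t=0$ imply (A0). Under (A0), conditions (B1)–(B3) hold for some $s\in(0,M]$ that depends only on the base case, with*

$$M=24\,\bar V^2\sqrt{\bar c}\ \max_i\sum_{j:(i,j)\in\mathcal E}\big(|y_{ij}|+|y_{ij}^{\rm sh}|\big).$$

*Here $\bar c$ is the largest weight, and $\bar V\ge1$ bounds the absolute values of the voltage magnitudes on $X_1$. The maximum may omit buses with fixed voltage magnitude and zero weights. One may take:*

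- *$K=\emptyset$ and $R=\max\{\|F(0)\|,s^2/M\}$, for an outage of any set of generators;*
- *$|K|\le3\ell$ and $R=\ell M$, for an outage of $\ell\ge1$ lines.*

*The same constants serve for all the intermediate problems.*

Thus $M$ depends only on the lines that meet at a single bus. In the following case, the familiar monotonicity of lossless power flow also gives $s$.

**LEMMA 2.** *Consider a lossless network without shunts, with unit voltage magnitudes, unit weights, degrees at most $D$, values $|y_{ij}|\in[1,\bar y]$ and angle differences limited to within $[-\pi/3,\pi/3]$. Let $\lambda_2$ be the second smallest eigenvalue of its unweighted Laplacian. Then (A0) holds, and (B1) holds with $s=c\sqrt{\lambda_2}$, where $c>0$ depends only on $D$ and $\bar y$.*

## 4. Methods

The method receives $s,M,T,R,K$. It starts from the base-case solution and works on (2) directly. We first measure $z$ in units of $R/s$ and $F,F_0$ in units of $R$. After this scaling, (B1)–(B3) hold with

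$$s=R=1,\qquad M=h .$$

These units are used in the algorithms and in Lemmas 3 and 4. Set

$$\tau=\tfrac1{100},\qquad a=20h,\qquad J=F'(0),\qquad \|x\|_J^2=\|x\|^2+\|Jx\|^2/a^2 .$$

### 4.1. Stressed Coordinates

Define a matrix $B(x)$ and a vector $b(r)$ by

$$B(x)_{ij}=\sum_kT_{ijk}|x_k|,\qquad b_j(r)=\sum_{i,k}T_{ijk}|r_i| .$$

Coordinate $j$ is *stressed* at $z$ if $j\in K$ or

$$h^2z_j^2+\big(B(z)^TB(z)\mathbf 1\big)_j+b_j(F(z))^2>\tau^2.\tag{4}$$

The three terms measure the movement of the coordinate, the change of the Jacobian near it and the violations near it. Let $\Gamma(z)$ be the set of coordinates stressed at $z$. We will see that $|\Gamma(z^*)|\le p$ at every global minimizer $z^*$. Trying all sets of this size would cost about $n^p$ subproblems, so the method discovers the relevant coordinates one at a time.

### 4.2. Anchored Steps

An *anchor of width $\delta$* consists of an index set $S$ and a closed interval $I_j$ of length $\delta$ for each $j\in S$. For $j\notin S$, put $I_j=[-\tau/h,\tau/h]$. Let $o_j(z)$ be $z_j$ minus its projection onto $I_j$. The *anchored step* from $z\in X$ is

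$$z^+=\arg\min_{y\in X}\ \big(\nabla\phi(z)+2a^2o(z)\big)^T(y-z)+8a^2\|y-z\|_J^2.\tag{5}$$

This is a strictly convex QP. Its Hessian and feasible set stay the same throughout the method.

### 4.3. Implementation

Algorithm 1 reduces an error bound $e$ by a factor $\beta$, at the price of returning a list of candidates. Algorithm 2 moves its center whenever the good candidates are close together. Otherwise it refines the search.

---

**Algorithm 1** Search$(\bar z,e,\beta)$

**Given:** $\bar z\in X$, $0<e\le3$ and $0<\beta\le1/2$.

**Initialize:** Set $\delta=\beta e/(a\sqrt{20p})$ and $N_\beta=\lceil80a^2\ln(2/\beta^2)\rceil$. For each $j$, cover $[\bar z_j-e,\bar z_j+e]$ by $\lceil2e/\delta\rceil$ closed intervals of length $\delta$. Place the anchor with $S=\emptyset$ in a queue.

**While** the queue is nonempty, remove an anchor and do the following.

1. Starting from $z^0=\bar z$, compute $z^1,\dots,z^{N_\beta}$ by (5). Add $z^{N_\beta}$ to the list $\mathcal L$.
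2. If $|S|<p$, consider every $t<N_\beta$ with $|\Gamma(z^t)|\le p^2$, every $j\in\Gamma(z^t)\setminus S$ and every interval of the $j$-th cover. Queue the anchor obtained by adding $j$ with that interval.

**Return** $\mathcal L$.

---

**Algorithm 2** Global solution of the contingency-OPF

**Initialize:** $\bar z=0$, $e=3$, $\beta=1/2$.

**Repeat:**

1. Let $\mathcal L=$ Search$(\bar z,e,\beta)$, and let $\hat z$ minimize $\phi$ over $\mathcal L$.
2. Let $Y=\{y\in\mathcal L:\ \phi(y)\le\phi(\hat z)+8a^2\beta^2e^2\}$.
3. If $\beta e\le\epsilon/(4a)$, **return** $Y$.
4. If $\beta e+\max_{y\in Y}\|y-\hat z\|_J\le e/2$, set $\bar z\leftarrow\hat z$ and $e\leftarrow e/2$. Otherwise set $\beta\leftarrow\beta/2$.

---

## 5. Analysis

As in [1], we measure complexity by the number of QPs. We take each QP to be solved exactly.

**THEOREM 1.** *Suppose that (B1)–(B3) hold, and let $p$ be given by (3). Let $\nu\in[0,1]$ be any number such that some global minimizer $z^*$ satisfies*

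$$\phi(z)-\phi^*\ge\nu^2s^2\|z-z^*\|^2\qquad\text{for all }z\in X.\tag{6}$$

*The value $\nu=0$ always qualifies, and the algorithm does not use $\nu$. For every $\epsilon\in(0,1)$, Algorithm 2 returns a finite set $Y\subset X$ such that, in the original units,*

1. *$\phi(y)\le\phi^*+\epsilon^2R^2$ for every $y\in Y$;*
2. *every global minimizer is within distance $\epsilon R/s$ of a point of $Y$.*

*For an absolute constant $C$, the number of convex QPs solved is at most*

$$\left(\frac{p}{\max\{\epsilon,\nu\}}\right)^{Cp}\log\frac2\epsilon .\tag{7}$$

The accuracy is relative to the a priori bounds $\phi^*\le R^2$ and $\|z^*\|\le2R/s$. By Lemma 1, the theorem applies under (A0) alone, both to the contingency and to every intermediate problem $H_t$.

### 5.1. Convergence and Complexity

Fix a global minimizer $z^*$. An anchor is *consistent* with $z^*$ if $S\subseteq\Gamma(z^*)$ and $z_j^*\in I_j$ for all $j\in S$.

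**LEMMA 3.** *Assume (B1)–(B3), and take an anchor of width $\delta$ that is consistent with $z^*$. Let $z\in X$ satisfy $\|z-z^*\|_J\le3$ and $\Gamma(z)\cap\Gamma(z^*)\subseteq S$. Then*

$$\|z^+-z^*\|_J^2+\frac{\phi(z^+)-\phi^*}{8a^2}\le\Big(1-\frac1{80a^2}\Big)\|z-z^*\|_J^2+\frac{p\delta^2}8 .$$

The lemma allows $z^*$ to differ greatly from $z$ in coordinates that show no stress at $z$. The reason is that near such coordinates the network still behaves as in the base case, where (B1) controls moves of any size. If the iteration fails to contract, some stressed coordinate of $z$ belongs to $\Gamma(z^*)\setminus S$, and the algorithm branches on it.

**LEMMA 4.** *Assume (B1)–(B3). Algorithm 1 solves $(p/\beta)^{O(p)}$ QPs. For every global minimizer $z^*$ with $\|\bar z-z^*\|_J\le e$, its list contains a point $y$ with*

$$\|y-z^*\|_J\le\beta e,\qquad \phi(y)\le\phi^*+8a^2\beta^2e^2 .$$

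Theorem 1 follows by applying Lemma 4 repeatedly. The next statement compares it directly with Theorem 2 of [1]. The doubly logarithmic rate is the classical rate of Newton's method, and Theorem 1 supplies the starting point.

**COROLLARY 1.** *Assume (A0). Fix $t$, and let $x^*$ be a global minimizer of $H_t$ at which LICQ and the second-order sufficient condition hold. Run Algorithm 2 to a sufficiently small fixed accuracy and continue with Newton steps. As $\epsilon\to0$, a total of $O(\log\log(1/\epsilon))$ convex QPs yields a list of bounded length that contains an $\epsilon$-approximation of $x^*$ and its multipliers. If $x^*$ is the unique global minimizer, a single point suffices. The fixed accuracy and the constants depend on the instance.*

These hypotheses follow from (A1)–(A3), and they involve no problem strictly between $H_0$ and $H_t$. Combining Theorem 1 with Lemmas 1 and 2 gives a case with no hypothesis on minimizers at all.

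**COROLLARY 2.** *Consider the networks of Lemma 2 with $D$, $\bar y$ and $1/\lambda_2$ bounded. Take an outage of a bounded number of lines, or a generator outage with $\|F(0)\|$ bounded. A feasible point of cost at most $\phi^*+\epsilon$ is found with $(2/\epsilon)^{O(1)}$ convex QPs, independently of the number of buses.*

### 5.2. Necessity of the Exponential Dependence

By [17], ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.

**THEOREM 2.** *Assume ETH. Consider contingency-OPF instances that satisfy (A0) and are supplied with valid constants for (B1)–(B3), with $K=\emptyset$. No algorithm computes $\phi^*$ to within $1/5$*

1. *in time $2^{o(h^2)}\,\mathrm{poly}(|\mathcal V|)$ for outages of several generators, even when $R=O(h)$;*
2. *in time $2^{o(h)}\,\mathrm{poly}(|\mathcal V|)$ for the outage of one generator.*

*Both statements hold for networks of identical lossless lines with unit voltage magnitudes, angle limits at most $\pi/2$, and positive weights except at one slack bus.*

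On the instances of part 1, Theorem 1 with $\epsilon$ of order $1/h$ attains this accuracy with $2^{O(h^2\log h)}$ QPs. Hence no method with polynomial-time subproblems can improve the exponent by more than the factor $\log h$. For single outages, a gap between $h$ and $h^2\log h$ remains.

### 5.3. A Jump of the Global Minimizer: Two-bus Example

Join a bus to a slack bus of zero weight by a lossless line of unit admittance. Fix both voltage magnitudes at one and impose $|\theta|\le\pi/2$. The first bus has real load $1$, real generation $2$, fixed net reactive injection $1$, and weights $c^p=1$, $c^q=4$. Reducing its generation to $2(1-t)$ gives the cost

$$\phi_t(\theta)=(\sin\theta-1+2t)^2+4\cos^2\theta .$$

Assumption (A0) holds at the base point $\theta=\pi/2$. The cost is strictly concave in $\sin\theta$, so its global minimizers are endpoints. The endpoint values are $\phi_t(\pi/2)=4t^2$ and $\phi_t(-\pi/2)=4(1-t)^2$. The global minimizer therefore jumps at $t=1/2$, although it is unique for every other $t$.

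The derivative with respect to $\sin\theta$ at the base point is $4t-8<0$, so this point is a strict local minimizer for all $t$. Local continuation stays there for every step size and ends with cost $4$. The optimal cost is $0$, and Theorem 1 applies.

## 6. Conclusions

A unique and nondegenerate base case, with a known constant $s$, is enough to approximate the global solutions of the contingency-OPF with an explicit number of convex QPs. Continuity and regularity of the path of minimizers are not needed. The cost is exponential in the square of the Kantorovich number, up to a logarithmic factor in the exponent, and this is unavoidable under ETH. Open questions include the sharp exponent for single outages and the efficient certification of $s$ on lossy networks with variable voltage magnitudes.

## 7. Appendix

### 7.1. Proof of Lemma 1

At the base point the violations vanish, and so does the gradient of the cost. By LICQ all multipliers are zero, and by strict complementarity no inequality is active. The second-order condition then says that $\|F_0'(0)d\|^2>0$ for nonzero $d\in Z$. Together with the uniqueness in (A1), this is (A0).

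Put $Y_{ij}=|y_{ij}|+|y^{\rm sh}_{ij}|$. By (1), line $(i,j)$ contributes a function of at most three coordinates to each of four entries of $F$. On $X_1$, each contribution and its second partial derivatives are bounded by $2\bar V^2\sqrt{\bar c}\,Y_{ij}$, and its first partial derivatives by $3\bar V^2\sqrt{\bar c}\,Y_{ij}$. These bounds survive when real and imaginary parts of admittances are multiplied by factors in $[0,1]$.

Define $T$ by adding the second-derivative bounds over the lines, leaving out entries of zero weight. A line contributes at most $9$ terms to the sum for a fixed entry, and at most $12$ to the sum for a fixed coordinate. The lines contributing to any one sum all meet at a bus that is not omitted from the maximum. This proves (B2) on $X_1$.

Under (A0), the ratio $\|F_0(z)\|/\|z\|$ is bounded away from zero on $\{z\in Z:0<\|z\|<r_0\}$ for some $r_0>0$. As $\rho\downarrow0$, the compact sets $X_\rho\cap\{\|z\|\ge r_0\}$ decrease to a set that contains no zero of $F_0$. Hence one of them, with $0<\rho\le1$, contains no zero. The ratio thus has a lower bound $s_1>0$ on $X_\rho\setminus\{0\}$, and $s=\min\{s_1,M\rho\}$ satisfies (B1).

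For a generator outage, $E$ is the constant $F(0)$, and a partial outage does not increase its norm. For a line outage, let $K$ consist of the coordinates on which the lost lines depend. By the bounds above, each lost line contributes to $E$ a function of $z_K$ whose norm and Jacobian norm on $X_1$ are at most $M$. Since $\ell M=R\le MR/s$, condition (B3) follows. ∎

### 7.2. Proof of Lemma 2

Write $z=(z_\theta,z_q)\in X_{1/4}$, and let $\psi$ be the mean-zero vector of bus angle changes with differences $z_\theta$. Then $\|\psi\|\le\|z_\theta\|/\sqrt{\lambda_2}$. Let $\theta^0$ denote the base angles, and let $\sigma$ denote the violations before the outage. Since $\cos(\pi/3+1/4)\ge1/4$,

$$-\psi^T\sigma^p=\sum_{(i,j)\in\mathcal E}|y_{ij}|(\sin\theta_{ij}-\sin\theta^0_{ij})(\theta_{ij}-\theta_{ij}^0)\ge\tfrac14\|z_\theta\|^2 .$$

Hence $\|z_\theta\|\le4\|\sigma^p\|/\sqrt{\lambda_2}$. The reactive equations give $\|z_q\|\le\|\sigma^q\|+\bar y\sqrt{2D}\,\|z_\theta\|$. As $\lambda_2\le2D$, we obtain $\|F_0(z)\|\ge c\sqrt{\lambda_2}\,\|z\|$ on $X_{1/4}$. This implies (A0). Decreasing $c$ ensures $s/M\le1/4$, which gives (B1). ∎

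### 7.3. Preliminary Estimates

Sections 7.3–7.6 use the scaled units. A nonnegative matrix whose row and column sums are at most $c$ has norm at most $c$. Apply this to $B(x)$ and to $B(\mathbf 1)$. By the symmetry of $T$, we have $B(x)|y|=B(y)|x|$. In particular, $B(x)\mathbf 1=B(\mathbf 1)|x|$. Also, $b(r)=B(\mathbf 1)^T|r|$. Therefore

$$\|B(x)\|\le h\|x\|_\infty,\qquad \|B(x)\mathbf 1\|\le h\|x\|,\qquad\|b(r)\|\le h\|r\|.\tag{8}$$

The Cauchy–Schwarz inequality in each row gives $\|B(x)y\|^2\le\sum_j(B(x)^TB(x)\mathbf 1)_jy_j^2$. By (4),

$$\|B(z)y\|\le\tau\|y\|\qquad\text{whenever } y\text{ vanishes on }\Gamma(z).\tag{9}$$

Summing the left side of (4) over $j$ and using (8) yields

$$|\Gamma(z)|\le|K|+10^4h^2\big(2\|z\|^2+\|F(z)\|^2\big).\tag{10}$$

Since $|F'(x)-F'(y)|\le B(x-y)$ entrywise, $F'$ is $h$-Lipschitz on $X_{1/h}$. For $x,y\in X$ and $w=y-x$, the $i$-th entry of $F(y)-F(x)-F'(x)w$ is at most $\frac12\sum_{j,k}T_{ijk}|w_j||w_k|\le\frac12\sum_{j,k}T_{ijk}w_j^2$ in absolute value. Expanding $\|F(y)\|^2$ gives

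$$\Big|\phi(y)-\phi(x)-\nabla\phi(x)^Tw-\|F(y)-F(x)\|^2\Big|\le\sum_jb_j(F(x))\,w_j^2\le h\|F(x)\|\,\|w\|^2.\tag{11}$$

Let $z^*$ be a global minimizer. Then $\|F(z^*)\|\le\|F(0)\|\le1$ and $\|z^*\|\le\|F_0(z^*)\|\le\|F(z^*)\|+\|E(z^*)\|$. Moreover, $\|Jz^*\|\le\|F(z^*)-F(0)\|+\frac h2\|z^*\|^2$. With (10), these give

$$\|F(z^*)\|\le1,\qquad\|z^*\|\le2,\qquad\|z^*\|_J\le3,\qquad|\Gamma(z^*)|\le p.\tag{12}$$

Now take $z\in X$, and put $d=z^*-z$ and $\Delta=\|F(z^*)-F(z)\|$. If $\|d\|\le3$, the segment $[z,z^*]$ lies in the ball of radius $5$. Thus $\Delta$ and $\|Jd\|$ differ by at most $5h\|d\|$, and

$$\|d\|_J^2\le2\|d\|^2+2\Delta^2/a^2.\tag{13}$$

If in addition $\|d\|_J\le3$, then $\|F(z)\|\le1+3a+15h$. By (10),

$$\|z\|\le5,\qquad\|F(z)\|\le4a,\qquad|\Gamma(z)|\le p^2.\tag{14}$$

### 7.4. Proof of Lemma 3

Keep $d$ and $\Delta$ as above, and write $o=o(z)$. Partition the coordinates into $S$, the set $S_1=\Gamma(z^*)\setminus S$, and the complement $S_2$ of $\Gamma(z^*)$.

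By hypothesis, no coordinate of $S_1$ is stressed at $z$, so $o$ vanishes on $S_1$. For $j\in S\cup S_2$ we have $z_j^*\in I_j$, and therefore $|o_j|\le|d_j|\le|o_j|+\operatorname{length}(I_j)$ and $-o_jd_j\ge o_j^2$. In particular,

$$\|o\|\le3,\qquad -o^Td\ge\|o\|^2.\tag{15}$$

Write $|d|=\xi+\eta+\zeta$, where the three nonnegative vectors are defined as follows and are zero elsewhere:

- $\xi_j=|d_j|$ on $S$, and $\xi_j=|o_j|$ on $S_2$;
- $\eta_j=|d_j|-|o_j|$ on $S_2$;
- $\zeta_j=|d_j|$ on $S_1$.

Since $|S|\le p$,

$$\|\xi\|^2\le2\|o\|^2+2p\delta^2,\qquad\|\eta\|_\infty\le2\tau/h,\qquad\|\eta\|^2+\|\zeta\|^2\le\|d\|^2.\tag{16}$$

*Step 1: transferring the base-case bound.* We claim that

$$(1-4\tau)\|d\|\le\Delta+6h\|\xi\|.\tag{17}$$

If $\|\xi\|\ge1/(2h)$, this follows from $\|d\|\le3$. Suppose that $\|\xi\|<1/(2h)$. For $j\in S$, we have $|d_j|\le1/h$. For $j\notin S$, we have $|d_j-z_j^*|=|z_j|\le\tau/h+|o_j|\le1/h$. Since $0,z^*\in X$ and $d\in Z$, it follows that $d\in X_{1/h}$.

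The parallelogram with vertices $0,z,z^*,d$ therefore lies in $X_{1/h}$. Integrating the second derivative of $F$ over it gives

$$|F(z^*)-F(z)-F(d)+F(0)|\le B(z)|d| .$$

We have $K\subseteq\Gamma(z)\cap\Gamma(z^*)\subseteq S$, so $\|d_K\|\le\|\xi\|$. By (B1) and (B3),

$$\|d\|\le\|F_0(d)\|\le\|F(d)-F(0)\|+h\|\xi\|\le\Delta+\big\|B(z)|d|\big\|+h\|\xi\| .$$

Since $B(z)\le B(z^*)+B(d)$ and $B(d)\eta=B(\eta)|d|$,

$$B(z)|d|\le B(z)\xi+B(z)\zeta+B(z^*)\eta+B(\eta)|d| .$$

By (8), (9), (14) and (16), the four terms have norms at most $5h\|\xi\|$, $\tau\|d\|$, $\tau\|d\|$ and $2\tau\|d\|$, respectively. This proves (17). Squaring it gives

$$\|d\|^2\le3\Delta^2+80h^2\|\xi\|^2.\tag{18}$$

*Step 2: bounding the negative curvature.* Let $Q=\sum_jb_j(F(z))d_j^2$. We use three bounds on its coefficients:

- $b_j(F(z))\le4ah$ for all $j$, by (8) and (14);
- $b_j(F(z))\le\tau$ on $S_1$;
- $b_j(F(z))\le\tau+b_j(F(z)-F(z^*))$ on $S_2$.

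By (8) and (16),

$$\sum_jb_j\big(F(z)-F(z^*)\big)\eta_j^2\le h\Delta\,\|\eta\|_\infty\|\eta\|\le2\tau\Delta\|d\| .$$

The vectors $\eta$ and $\zeta$ have disjoint supports, so $d_j^2\le2(\xi_j^2+\eta_j^2+\zeta_j^2)$. Hence

$$Q\le8ah\|\xi\|^2+2\tau\|d\|^2+4\tau\Delta\|d\|\le160h^2\|\xi\|^2+0.04\|d\|^2+0.02\Delta^2 .$$

Applying (13), then (18), and finally (16) with $a^2=400h^2$, we obtain

$$\begin{aligned}Q+\tfrac1{10}\|d\|_J^2&\le160h^2\|\xi\|^2+0.24\|d\|^2+0.03\Delta^2\\&\le180h^2\|\xi\|^2+\Delta^2\ \le\ \Delta^2+a^2\|o\|^2+a^2p\delta^2 .\end{aligned}$$

Put $G=\nabla\phi(z)+2a^2o$. By (11) and (15), $-G^Td\ge\phi(z)-\phi^*+\Delta^2-Q+2a^2\|o\|^2$. Therefore

$$-G^Td\ge\phi(z)-\phi^*+\tfrac1{10}\|d\|_J^2+a^2\|o\|^2-a^2p\delta^2.\tag{19}$$

*Step 3: the quadratic program.* Let $x=z^+-z$. The optimality condition for (5) is

$$G^T(z^+-y)\le16a^2\langle x,\,y-z^+\rangle_J\qquad\text{for all }y\in X.\tag{20}$$

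Taking $y=z$ and using (14) and (15),

$$16a^2\|x\|_J^2\le-G^Tx\le\big(8a(a+5h)+6a^2\big)\|x\|_J=16a^2\|x\|_J .$$

Thus $\|x\|_J\le1$. The segment $[z,z^+]$ lies in the ball of radius $6$, so $\|F(z^+)-F(z)\|\le(a+6h)\|x\|_J$. Since $(a+6h)^2+4ah\le2a^2$, inequality (11) gives $\phi(z^+)\le\phi(z)+\nabla\phi(z)^Tx+2a^2\|x\|_J^2$. Using $2o^Tx\ge-\|o\|^2-\|x\|_J^2$, we get

$$G^Tx\ge\phi(z^+)-\phi(z)-a^2\|o\|^2-3a^2\|x\|_J^2.\tag{21}$$

Taking $y=z^*$ in (20) gives

$$G^T(x-d)\le8a^2\big(\|d\|_J^2-\|x\|_J^2-\|z^+-z^*\|_J^2\big).$$

Bound the left side from below by the sum of (19) and (21), and discard the remaining multiple of $\|x\|_J^2$. The result is

$$\phi(z^+)-\phi^*+8a^2\|z^+-z^*\|_J^2\le\big(8a^2-\tfrac1{10}\big)\|d\|_J^2+a^2p\delta^2 .$$

Division by $8a^2$ completes the proof. ∎

### 7.5. Proof of Lemma 4

Since $a^2\le p$, each anchor costs $N_\beta=O(p/\beta)$ QPs. It generates at most $N_\beta\,p^2\lceil2e/\delta\rceil=O(p^4/\beta^2)$ further anchors. The depth is at most $p$, which gives the count.

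The empty anchor is consistent with $z^*$. Among the consistent anchors that the algorithm processes, choose one with $|S|$ largest. Put $q=1/(80a^2)$, so that $p\delta^2/8=q\beta^2e^2/2$. We show by induction that the iterates of this anchor satisfy $\|z^t-z^*\|_J\le e$. This holds for $t=0$.

Suppose that it holds for some $t<N_\beta$, and suppose that there is an index $j\in(\Gamma(z^t)\cap\Gamma(z^*))\setminus S$. Then $|S|<p$ by (12), and $|\Gamma(z^t)|\le p^2$ by (14). Since $|z_j^*-\bar z_j|\le e$, an interval of the $j$-th cover contains $z_j^*$. The algorithm would therefore queue a larger consistent anchor, which is a contradiction.

Hence Lemma 3 applies and gives

$$\|z^{t+1}-z^*\|_J^2+\frac{\phi(z^{t+1})-\phi^*}{8a^2}\le(1-q)\|z^t-z^*\|_J^2+\frac{q\beta^2e^2}2\le e^2 .$$

This closes the induction. Iterating the inequality shows that, at the last step, its left side is at most $(1-q)^{N_\beta}e^2+\beta^2e^2/2\le\beta^2e^2$. Take $y=z^{N_\beta}$. ∎

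### 7.6. Proof of Theorem 1

*Correctness.* We claim that at the start of every pass, all global minimizers satisfy $\|z^*-\bar z\|_J\le e$. Initially this is (12). Given the claim, Lemma 4 provides for each $z^*$ a point $y\in\mathcal L$ with $\|y-z^*\|_J\le\beta e$. This point belongs to $Y$, because $\phi^*\le\phi(\hat z)$. The test in step 4 therefore preserves the claim.

Lemma 4 also gives $\phi(\hat z)\le\phi^*+8a^2\beta^2e^2$, so

$$\phi(y)-\phi^*\le(4a\beta e)^2\qquad\text{for all }y\in Y.\tag{22}$$

At termination $4a\beta e\le\epsilon$, which proves both accuracy statements.

*Number of passes.* The product $\beta e$ starts at $3/2$ and is halved after each pass. There are thus $O(\log(a/\epsilon))$ passes. In each of them $\beta e\ge\epsilon/(8a)$, so $\beta\ge\epsilon/(24a)$.

*Quadratic growth.* Suppose that $\nu>0$ and that $\beta\le\nu/(50a)$ in some pass. Put $\varrho=4a\beta e/\nu$, which is less than $3$. For $y\in Y$, inequalities (6) and (22) give $\|y-z^*\|\le\varrho$.

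Apply (11) at $z^*$, using $\nabla\phi(z^*)^T(y-z^*)\ge0$ and $\|F(z^*)\|\le1$:

$$\|F(y)-F(z^*)\|^2\le\phi(y)-\phi^*+h\varrho^2\le2h\varrho^2 .$$

By (13), $\|y-z^*\|_J\le2\varrho$. Since $\hat z\in Y$, the quantity tested in step 4 is at most

$$\beta e+4\varrho\le17a\beta e/\nu\le e/2 .$$

So $\beta$ is not halved in this pass. It follows that $\beta\ge\nu/(100a)$ throughout.

In all cases, $\beta\ge\max\{\epsilon,\nu\}/(100a)$. Multiplying the count of Lemma 4 by the number of passes and using $a^2\le p$ gives (7). ∎

### 7.7. Proof of Corollary 1

Let $z^*$ correspond to $x^*$. Let $Z^*$ be the subspace of vectors in $Z$ that vanish in every coordinate with an active bound at $z^*$. This subspace lies in the critical cone. After the violations are eliminated, the second-order condition therefore makes $\nabla^2\phi(z^*)$ positive definite on $Z^*$.

Thus $z^*$ is a nondegenerate stationary point of the smooth function $\phi$ restricted to $z^*+Z^*$. Newton's method on this affine space converges quadratically from all sufficiently close points [9]. Its iterates remain in $X$, and each step is a strictly convex QP.

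Run Algorithm 2 with accuracy $\epsilon_0$, and put $r_0=\epsilon_0R/s$. For each $y\in Y$, impose as equalities the bounds whose slack at $y$ is at most $r_0$. Project $y$ onto the resulting affine subspace of $Z$ and start Newton's method there. Abandon the run if the subspace is empty, a step is not strictly convex, or an iterate leaves $X$.

Choose $\epsilon_0$ so that $r_0$ is below the radius of quadratic convergence and below half of every positive slack at $z^*$. The point of $Y$ within $r_0$ of $z^*$ then identifies $z^*+Z^*$, and its run reaches accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps. The size of $Y$ does not depend on $\epsilon$.

The original variables are smooth functions of $z$. By LICQ, so is the least-squares solution of the stationarity equations for the multipliers, near $z^*$. Both inherit the accuracy up to a constant factor. Finally, if $z^*$ is unique, compactness and part 1 of Theorem 1 force all of $Y$ into any given ball around $z^*$ for small $\epsilon_0$. Using the radius of such a ball as $r_0$, any one run suffices. ∎

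### 7.8. Proof of Theorem 2

*The formulas.* Write $[x,y,z]$ for the clause "exactly one of $x,y,z$ is true." We use the following standard gadgets for this problem of Schaefer [18].

- The clauses $[u_1,u_2,u_3]$, $[u_1,u_2,u_4]$, $[u_1,u_3,u_4]$ force $u_1=1$ and $u_2=u_3=u_4=0$. They supply fresh constants.
- The clause $[x,x',0]$ forces $x'=\neg x$. Chains of such clauses supply fresh copies of a literal.
- The disjunction $x\vee y\vee z$ holds exactly when $[\neg x,u_1,u_2]$, $[u_2,y,u_3]$, $[u_3,u_4,\neg z]$ can be satisfied with fresh $u_1,\dots,u_4$.

Take a 3-CNF formula with $m$ clauses. Add one new variable $w$ to every clause, split the enlarged clauses into clauses of length three, and apply the gadgets. Setting $w=1$ yields an easily computed solution $x^\circ$. Now append the clause $c_0=[w,1,0]$.

The resulting formula $\Phi$ has $N=\Theta(m)$ variables and $O(m)$ clauses, each consisting of three distinct unnegated variables. Each variable occurs at most $D-1$ times, for an absolute constant $D$. The formula $\Phi$ is satisfiable exactly when the original formula is. The assignment $x^\circ$ satisfies every clause but $c_0$, in which two variables are true.

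*The network.* Take a slack bus $0$ with $\theta_0=0$, a bus $i$ for each variable, and a bus $c$ for each clause. Add the lines $(i,0)$, and $(i,c)$ for $i\in c$, with angle limit $\pi/2$. Add the lines $(c,0)$ with limit $\pi/6$. All lines are lossless with unit admittance and no shunt. All voltage magnitudes equal one, and all reactive generations are fixed. The injections at a bus $u$ are $P_u=\sum_k\sin\theta_{uk}$ and $\sum_k(1-\cos\theta_{uk})$, where $k$ ranges over its neighbors. Let $d_i\le D$ be the degree of variable bus $i$.

Encode an assignment by $\theta_c=0$ and $\theta_i=\chi_i\pi/2$, with $\chi_i=-1$ for true and $\chi_i=1$ for false. Then $P_i=\chi_id_i$ and $P_c=2n_c-3$, where $n_c$ is the number of true variables in $c$. The reactive injections do not depend on the assignment.

Choose the base data so that a given *base assignment* has zero violation. The weights are zero at the slack bus and one at the clause buses. At the variable buses, they are $c_i^p=\omega\in(0,1]$ and $c_i^q=W=100(D^2+1)$. The constant $M$ of Lemma 1 is $O(1)$.

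*The base-case bound.* Let $\chi$ encode the base assignment, and put $x_{ik}=\theta_{ik}-\chi_i\pi/2$. The coordinates of $z$ are the $x_{ik}$ and the $\theta_c$. Before the outage,

$$|\sigma_i^p|=\sum_k(1-\cos x_{ik}),\qquad|\sigma_i^q|=\Big|\sum_k\sin x_{ik}\Big|,\qquad|\sigma_c^p|=\Big|\sin\theta_c+\sum_{i\in c}\chi_i(1-\cos x_{ic})\Big| .$$

On $X_{1/10}$ we have $|x_{ik}|\le\pi+1/10$. On this range, $|x-\sin x|\le C_0(1-\cos x)$ for an absolute constant $C_0$. Also, $|\theta_c|\le2|\sin\theta_c|$. Hence

$$\Big|\sum_kx_{ik}\Big|\le|\sigma_i^q|+C_0|\sigma_i^p|,\qquad|\theta_c|\le2|\sigma_c^p|+2\sum_{i\in c}|\sigma_i^p| .$$

Moreover, $x_{ic}=x_{i0}-\theta_c$ and $d_ix_{i0}=\sum_kx_{ik}+\sum_{c\ni i}\theta_c$. Every coordinate is thus bounded by a constant times the sum of $O(1)$ absolute violations at non-slack buses, and each violation is used $O(1)$ times. It follows that $\|F_0(z)\|\ge c_1\sqrt\omega\,\|z\|$ on $X_{1/10}$, for an absolute constant $c_1>0$. After decreasing $c_1$, conditions (A0) and (B1) hold with $s=c_1\sqrt\omega$.

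*Soundness.* In both parts below, the post-contingency net real generation at every clause bus is $-1$. For a feasible point, put $\kappa_i=\sum_k\cos\theta_{ik}$. Its terms are nonnegative, and $|\sigma_i^q|=\kappa_i$.

Suppose that $\kappa_i\le1/10$. Then every $\theta_{ik}$ is within $0.11$ of $\pm\pi/2$. The signs agree, because $|\theta_{ic}-\theta_{i0}|\le\pi/6$. Since $|\sin\theta|\ge1-\cos^2\theta$,

$$|P_i|\ge d_i-\kappa_i^2.\tag{23}$$

If $\kappa_i\le1/10$ for all $i$, these signs define an assignment. Then $|\theta_c|\le0.11$ and $|P_c-(2n_c-3)|\le0.14$. A clause with $n_c\ne1$ therefore has $|\sigma_c^p|>1$. We conclude:

> (∗) If $\Phi$ is unsatisfiable, then at every feasible point either some $\kappa_i>1/10$ or some clause bus has cost greater than $1$.

*Part 1.* Take $\omega=1$ and the all-false base assignment. Variable bus $i$ generates $d_i$ and has no real load. The contingency removes all these generators. Each clause bus raises its generation by $2$, and the slack bus supplies the rest. Thus $R=\Theta(\sqrt N)$ and $h=\Theta(\sqrt N)$.

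The cost at variable bus $i$ is $P_i^2+W\kappa_i^2$. If $\kappa_i\le1/10$, this is at least $d_i^2$, by (23) and $W\ge2D$. Otherwise it is at least $d_i^2+1$. A satisfying assignment has total cost $\sum_id_i^2$. If there is none, (∗) gives $\phi^*\ge\sum_id_i^2+1$.

*Part 2.* Take $\omega=1/(8D^2N)$ and the base assignment $x^\circ$. Bus $c_0$ has real load $1$ and generation $2$. The contingency removes this one generator, and the slack bus compensates. Thus $R=O(1)$ and $h=\Theta(N)$.

A satisfying assignment has cost at most $\omega\sum_i(2d_i)^2\le1/2$. If there is none, (∗) gives $\phi^*\ge1$.

In each part, knowing $\phi^*$ to within $1/5$ decides the original formula. The excluded running times would do so in time $2^{o(m)}$, contradicting ETH. ∎
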